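# Which Queries Have Tractable Certain and Possible Answers under All Equality-Generating Dependencies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over databases with marked nulls, certain answers to Boolean combinations of conjunctive queries can be computed in Datalog with negation, even under equality-generating dependencies (EGDs). We determine how far this class can be enlarged if certain and possible answers are both to remain tractable.

Let $\mathrm{BCCQ}_1$ consist of the Boolean combinations of conjunctive queries with at most one inequality each. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we prove that a generic query, in whatever language it is written, has polynomial-time certain and possible answers under all finite sets of EGDs if and only if it belongs to $\mathrm{BCCQ}_1$. In that case its certain, possible and best answers all have rewritings in Datalog with negation. We use the closed-world semantics and data complexity, and dependencies may involve relations that the query does not read. One fixed key on one additional relation suffices for all lower bounds.

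For first-order queries we obtain a dichotomy with no complexity assumption: outside $\mathrm{BCCQ}_1$, under this key, either possible answers are NP-complete or certain answers are coNP-complete.

## 1 Introduction

A database with nulls stands for many complete databases, its possible worlds. The two basic questions about a tuple are whether it is a *certain* answer to a query, true in all worlds, and whether it is a *possible* answer, true in some world. For first-order queries these problems can be coNP-complete and NP-complete in data complexity [Abiteboul et al. 1991].

Much work has therefore gone into finding tractable classes. Certain answers to unions of conjunctive queries are given by naïve evaluation [Imieliński and Lipski 1984], which extends to some guarded forms of negation [Gheerbrant et al. 2014]. In data exchange one inequality per disjunct can be allowed [Fagin et al. 2005], also in a restricted form of Datalog [Arenas et al. 2011], whereas two inequalities can cause hardness [Mądry 2005]. Boolean combinations of conjunctive queries (BCCQs) are tractable as well [Gheerbrant and Libkin 2015].

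Our starting point is the work of Gheerbrant, Libkin, Rogova and Sirangelo [2023]. They rewrite certain answers to BCCQs, under any finite set of EGDs, into Datalog with negation. Their construction also computes possible answers. For unions of conjunctive queries without constraints, they further rewrite the *best* answers of Libkin [2018].

These results give sufficient conditions, accompanied by individual hard queries. They do not say where the search ends. Could some other form of negation, counting or recursion be added? Could a query be tractable for reasons that no Datalog rewriting captures? We answer these questions for queries whose certain and possible answers stay tractable under all EGDs.

Let $\mathrm{BCCQ}_1$ be the class of queries equivalent to a Boolean combination of conjunctive queries with at most one inequality each. Let $\kappa$ say that the first two attributes are a key of a ternary relation that the query does not read. We prove three main results.

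1. **Arbitrary queries.** Assume $\mathrm{FPT}\ne\mathrm W[1]$. A generic query has polynomial-time certain and possible answers under all EGDs iff it has them under $\kappa$, iff it belongs to $\mathrm{BCCQ}_1$. All such queries have Datalog rewritings. Nothing is assumed about how the query is defined.
2. **First-order queries.** For a first-order query outside $\mathrm{BCCQ}_1$, under $\kappa$, either possible answers are NP-complete or certain answers are coNP-complete. If the query is also existential or monotone, the latter holds.
3. **Best answers.** Assume $\mathrm{FPT}\ne\mathrm W[1]$. A language of generic queries that contains the conjunctive queries and is closed under join and union has polynomial-time best answers under all EGDs iff it is contained in $\mathrm{BCCQ}_1$.

The first result needs both kinds of answers. For instance, transitive closure is outside $\mathrm{BCCQ}_1$, but its certain answers are found by naïve evaluation after the chase. The results also quantify over constraints: we do not classify individual pairs of a query and a set of EGDs.

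The upper bound is a direct combination of the rewriting of Gheerbrant et al. [2023] with the observation of Fagin et al. [2005] that a negated query with one inequality is an EGD. Our contribution is the converse. Lutz and Wolter [2017] take a related view of tractability, fixing an ontology and quantifying over queries. The use of $\mathrm{FPT}\neq\mathrm W[1]$ to locate a polynomial-time boundary follows Grohe [2007]. For first-order queries we adapt the strategy of Rossman's finite homomorphism preservation theorem [2008].

Section 3 gives the rewriting. Section 4 proves the first two results, and Section 5 the third.

## 2 Preliminaries

### Incomplete databases and constraints

A schema is a finite set of relation names of positive arities. A *database* $D$ is a finite set of facts whose entries come from two disjoint countably infinite sets, of constants and of marked nulls. Its set of entries is $\mathrm{adom}(D)$. It is *complete* if it has no nulls. A *valuation* $v$ sends nulls to constants and fixes constants. The worlds of $D$ are the databases $v(D)$.

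An *EGD* is a sentence $\forall\bar x\,(q(\bar x)\to x_i=x_j)$, where $q$ is a conjunction of relational atoms containing all of $\bar x$. Sets $\Sigma$ of EGDs are finite. A valuation is *consistent* if $v(D)\models\Sigma$. We reserve a ternary relation name $F$ for the key

$$\kappa:\qquad F(x,y,z)\wedge F(x,y,z')\to z=z'.$$

### Query answering

An $m$-ary *query* $Q$ over a schema $\sigma$ has a finite set of constants $\mathrm{adom}(Q)$. It maps each complete $\sigma$-database $D$ to a subset of $(\mathrm{adom}(D)\cup\mathrm{adom}(Q))^m$. All queries are *generic*: they commute with the permutations of constants that fix $\mathrm{adom}(Q)$ pointwise.

Databases and constraints may use a larger schema, in which case $Q$ is evaluated on the $\sigma$-facts alone. When we study $Q$ under $\kappa$, we take $F\notin\sigma$.

The *support* of a tuple $\bar a$ over $\mathrm{adom}(D)\cup\mathrm{adom}(Q)$ is the set of consistent $v$ with $v(\bar a)\in Q(v(D))$. The tuple is

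- *certain* if its support contains all consistent valuations;
- *possible* if its support is nonempty;
- *best* if no tuple has a strictly larger support under inclusion.

The corresponding decision problems, with input $(D,\bar a)$, are $\mathrm{Certain}_\Sigma(Q)$, $\mathrm{Possible}_\Sigma(Q)$ and $\mathrm{Best}_\Sigma(Q)$.

### Query languages

First-order (FO) queries use the active-domain semantics. A $\mathrm{CQ}^{\ne}$ is an existentially quantified conjunction of relational atoms, equalities and inequalities, in which each quantified variable occurs in a relational atom. Constants are allowed. It is a $\mathrm{CQ}_1$ if it has at most one inequality, and a CQ if it has none.

A query $Q$ belongs to $\mathrm{BCCQ}_1$ if some Boolean combination $\beta(\bar x)$ of $\mathrm{CQ}_1$ formulas satisfies
$$\bar a\in Q(D)\iff D\models\beta(\bar a)$$
for all complete $D$ and all tuples $\bar a$ of constants. Membership in the active domain is a disjunction of CQs, so it is available within $\beta$. All BCCQs and all EGDs belong to the class.

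**Example 2.1.** The customers with exactly one address are given by
$$\exists y\,R(x,y)\ \wedge\ \neg\exists y y'\,\big(R(x,y)\wedge R(x,y')\wedge y\ne y'\big).$$

As in [Gheerbrant et al. 2023], a *Datalog rewriting* consists of a Datalog program followed by an FO query that may test whether a value is a null. It is evaluated on the incomplete database, with nulls treated as ordinary values. This takes polynomial time.

### Complexity classes

Write $[k]=\{1,\dots,k\}$. In *Multicoloured Clique*, the input is an $n$-vertex graph partitioned into independent sets $V_1,\dots,V_k$, and the question is whether it has a clique of size $k$. This problem is W[1]-complete [Fellows et al. 2009]. Hence an algorithm with running time $h(k)\,n^{O(1)}$, for a computable $h$, implies $\mathrm{FPT}=\mathrm W[1]$. In particular, so does $\mathrm P=\mathrm{NP}$.

## 3 Datalog Rewriting for $\mathrm{BCCQ}_1$ with EGDs

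We use the normal form of Gheerbrant et al. [2023]. Every $\mathrm{CQ}_1$ can be written as
$$\alpha(\bar x)=\exists\bar w\,\big(q(\bar w)\wedge e(\bar x,\bar w)\wedge s\ne t\big),$$
where the inequality is optional, $e$ is a conjunction of equalities, and $q$ is a conjunction of relational atoms without constants or repeated variables. The tuples satisfying $q$ in $v(D)$ are then exactly the $v$-images of those satisfying it in $D$.

**Theorem 3.1 (Datalog rewriting).** *If $Q\in\mathrm{BCCQ}_1$, then its possible, certain and best answers have Datalog rewritings under every set $\Sigma$ of EGDs.*

*Proof.* Let $\beta$ define $Q$. For possible answers, put $\beta\wedge\bigwedge\Sigma$ in disjunctive normal form. It suffices to handle one disjunct
$$\alpha_1\wedge\dots\wedge\alpha_p\wedge\neg\alpha_{p+1}\wedge\dots\wedge\neg\alpha_n,$$
whose formulas are in normal form with disjoint tuples $\bar w_i$. Let $\bar y=\bar x\bar w_1\cdots\bar w_p$, and abbreviate
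$$\mathit{match}_i(\bar y,\bar w_i):=q_i(\bar w_i)\wedge\bigwedge_{(u=u')\in e_i}\mathit{equiv}(\bar y,u,u').$$
In the following program, all variables range over $\mathrm{adom}(D)$ and the constants of $Q$ and $\beta$.

$$
\begin{aligned}
\mathit{equiv}(\bar y,z,z)&\leftarrow\\
\mathit{equiv}(\bar y,z,z')&\leftarrow \mathit{equiv}(\bar y,z',z)\\
\mathit{equiv}(\bar y,z,z')&\leftarrow \mathit{equiv}(\bar y,z,z''),\ \mathit{equiv}(\bar y,z'',z')\\
\mathit{equiv}(\bar y,u,u')&\leftarrow &&\text{for } i\le p \text{ and } (u=u')\in e_i\\
\mathit{equiv}(\bar y,s_i,t_i)&\leftarrow \mathit{match}_i(\bar y,\bar w_i)&&\text{for } i>p \text{ with an inequality.}
\end{aligned}
$$

The FO query asks for $\bar w_1,\dots,\bar w_p$ satisfying $q_1,\dots,q_p$ such that

1. no two distinct constants are equivalent;
2. $s_i$ and $t_i$ are not equivalent, for each $i\le p$ with an inequality;
3. $\mathit{match}_i$ has no solution, for each $i>p$ without an inequality.

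Suppose $v$ satisfies the disjunct, and choose witnesses in $D$ for its positive literals. By induction on derivations, $v$ identifies all equivalent elements. Conditions 1–3 follow.

Conversely, suppose the conditions hold. Send each equivalence class to its constant if it has one, and to its own fresh constant otherwise. This valuation identifies exactly the equivalent elements. The fourth rule and condition 2 make the positive literals true. The last rule and condition 3 make the negative literals true.

A tuple is certain iff it is not possible for $\neg\beta$. The support of $\bar a$ is contained in that of $\bar b$ iff $\bar a\bar b$ is not possible for $\beta(\bar x)\wedge\neg\beta(\bar x')$. Best answers are FO-definable from this containment relation. ∎

## 4 Complexity of Queries outside $\mathrm{BCCQ}_1$

We first show that a tractable query cannot notice certain extensions of a database (Sections 4.1–4.3). We then turn this invariance into a formula, for arbitrary queries in Section 4.4 and for FO queries in Section 4.5.

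### 4.1 A normal form for the problem: Horn conditions

A *Horn condition* is a finite set of clauses
$$a_1=b_1\wedge\dots\wedge a_r=b_r\to a=b$$
over constants and nulls. Such conditions go back to Grahne [1989]. A *solution* is a valuation satisfying all clauses. Two distinct constants in the conclusion forbid the premise, so we can also require inequalities.

**Lemma 4.1.** *From a Horn condition $H$ one can compute in polynomial time a set $F_H$ of $F$-facts, containing all values of $H$, such that a valuation solves $H$ iff it extends to one with $v(F_H)\models\kappa$.*

*Proof.* We may assume $r\ge1$ in every clause. For each clause take a fresh constant $g_0=g_0'$ and fresh nulls $g_i,g_i'$ for $0<i<r$. Put $g_r=a$ and $g_r'=b$, and add
$$F(g_{i-1},a_i,g_i),\qquad F(g_{i-1}',b_i,g_i')\qquad(1\le i\le r).$$
If the key and the premise hold, then $v(g_i)=v(g'_i)$ for all $i$ by induction, so the conclusion holds.

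Conversely, extend a solution by giving $g_i,g'_i$, for $0<i<r$, values used nowhere else. Make the two values equal exactly when the first $i$ premises hold. Two facts can then agree on their key only if they form a displayed pair and the first $i$ premises hold. In that case their third entries agree too. ∎

A *property* is a Boolean query without constants, that is, an isomorphism-invariant map $\varphi$ from complete databases to $\{0,1\}$. The problem $\mathrm{Sat}(\varphi)$ takes a database $D$ and a Horn condition $H$, which may mention additional values. It asks whether $\varphi(v(D))=1$ for some solution $v$ of $H$.

We turn an $m$-ary query $Q$ into a property $Q^\flat$. Add unary *markers* $S_1,\dots,S_m$, and $S_c$ for $c\in\mathrm{adom}(Q)$. A complete database is *well formed* if all markers are singletons and the $S_c$ are pairwise disjoint. We may then rename its elements so that $S_c=\{c\}$, and $Q^\flat$ says that the tuple marked by $S_1,\dots,S_m$ is an answer to $Q$. By genericity the choice of renaming does not matter. On other databases $Q^\flat$ is false. If $Q$ is first-order, so is $Q^\flat$.

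**Lemma 4.2.** *Let $Q\notin\mathrm{BCCQ}_1$. Then $Q^\flat\notin\mathrm{BCCQ}_1$. Moreover, $\mathrm{Sat}(Q^\flat)$ reduces in polynomial time to $\mathrm{Possible}_\kappa(Q)$, and $\mathrm{Sat}(\neg Q^\flat)$ to the complement of $\mathrm{Certain}_\kappa(Q)$.*

*Proof.* A definition of $Q^\flat$ would give one of $Q$: replace $S_i(y)$ by $y=x_i$ and $S_c(y)$ by $y=c$, and eliminate these variables $y$.

Given $(D,H)$, replace its constants by fresh nulls and require these to be pairwise distinct. The answer is unchanged, and the solutions are now closed under permutations of constants.

We can decide in polynomial time whether some solution gives an ill-formed database. This happens iff $H$ has a solution in which a marker is empty, two members of a marker differ, or members of two different markers $S_c$ coincide. Each case is tested by computing the least equivalence relation closed under the clauses, after adding the required equality in the last case. If such a solution exists, the answer for $\neg Q^\flat$ is yes.

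It remains to consider well-formed worlds. There are none if a marker is empty. Otherwise choose $a_i\in S_i$, and extend $H$ to $H'$ by equating every member of $S_i$ with $a_i$ and every member of $S_c$ with $c$. Up to renaming, the solutions of $H'$ give exactly the well-formed worlds. Let $D'$ consist of $F_{H'}$ and the $\sigma$-facts of $D$. By Lemma 4.1, one of these worlds satisfies $Q^\flat$ iff $\bar a$ is possible in $D'$, and one of them falsifies $Q^\flat$ iff $\bar a$ is not certain in $D'$.

Cases settled directly are mapped to fixed instances. An inconsistent database is a negative instance of both target problems. A non-certain tuple exists because $Q$ is not defined by the formula *true*. ∎

Two later reductions use *selectors* for an instance of Multicoloured Clique. For each vertex $u$, let $z_u$ be an equality between two private nulls. Forbid $z_u\wedge z_{u'}$ whenever $u,u'$ are distinct and nonadjacent. The sets of vertices selected by solutions are exactly the cliques. Given a solution, $J\subseteq[k]$ denotes the set of indices $i$ such that a vertex of $V_i$ is selected. The instance is positive iff $J=[k]$ can be achieved.

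### 4.2 Separated extensions

From now on $A,B,C,P$ denote complete databases. A *homomorphism* is a map on entries that sends facts to facts; it need not fix constants. For $A\subseteq B$, the elements of $B$ outside $\mathrm{adom}(A)$ are *new*. A *retraction* is a homomorphism $B\to A$ that fixes $\mathrm{adom}(A)$ pointwise.

**Definition 4.3.** We call $B\supseteq A$ a *separated extension* of $A$, written $A\sqsubseteq B$, if there is a retraction and any two distinct elements of $B$ have distinct images under some retraction. A property $\varphi$ is *invariant* if $A\sqsubseteq B$ implies $\varphi(A)=\varphi(B)$.

**Example 4.4.** We have $\{R(0),R(1)\}\sqsubseteq\{R(0),R(1),R(2)\}$, since $2$ can be sent to either $0$ or $1$. So "$R$ has at least three elements" is not invariant. The extension $\{R(0)\}\subseteq\{R(0),R(1)\}$ is not separated.

If we identify $A$ with the diagonal of its direct power $A^r$, the projections show that $A\sqsubseteq A^r$.

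For extensions $P,P'$ of $A$, let $P\oplus P'$ be their union after making their new elements disjoint. Write $nP$ for the sum of $n$ copies of $P$, with $0P=A$.

**Lemma 4.5.**

(a) *The relation $\sqsubseteq$ is transitive. If $A\sqsubseteq B$, every constant-free $\mathrm{CQ}_1$ has the same truth value in $A$ and $B$ at tuples from $A$.*

(b) *Let $C$ be a set of facts, and consider the homomorphisms $C\to A$ that fix $\mathrm{adom}(C)\cap\mathrm{adom}(A)$. Then $A\sqsubseteq A\cup C$ iff (i) there is such a homomorphism, (ii) any two distinct elements of $C$ are separated by one, and (iii) each new element has at least two images under them.*

(c) *If $A\sqsubseteq P$ and $A\sqsubseteq P'$, then $A\sqsubseteq P\oplus P'$.*

*Proof.* For (a), compose retractions, and compose a match of the formula with a retraction that preserves its inequality. In (b), given (i), condition (iii) says exactly that a new element can be separated from every element of $A$. For (c), retractions of the two summands can be chosen independently, so (iii) separates their new elements from each other. ∎

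### 4.3 Hardness for non-invariant properties

We say that $\varphi$ *counts* if, for some $A\subseteq P$, the sequence $\varphi(nP)$ is not constant on $n\ge2$. Such a $P$ has a new element. We deal with counting first.

**Lemma 4.6.** *Fix $A\subseteq P$ with a new element, and let $f(n)=\varphi(nP)$.*

(a) *From a nonempty finite set $Y$ of values and a Horn condition $H$, one can compute in polynomial time a database and a Horn condition whose worlds are, up to isomorphism, the databases $|v(Y)|P$ for solutions $v$ of $H$.*

(b) *Suppose $b\ge2$ and $f(b)\ne f(b+1)=\dots=f(b+n)$. Let $\psi\in\{\varphi,\neg\varphi\}$ be true in $bP$. Then satisfiability of a CNF with $n$ variables reduces to $\mathrm{Sat}(\psi)$, in time polynomial in $b$ and the size of the CNF.*

*Proof.* (a) For each $y\in Y$ take a copy of $P$ in which each new element $p$ is replaced by a fresh null $[y,p]$. Add to $H$ the requirements
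$$[y,p]\ne a\ \ (a\in\mathrm{adom}(A)),\qquad [y,p]\neq[y',p']\ \ (p\ne p'),\qquad [y,p]=[y',p]\leftrightarrow y=y'.$$
Two copies then coincide if $v(y)=v(y')$, and have disjoint new elements otherwise.

(b) Let $Y$ consist of $b$ constants, including $0$ and $1$, and one null for each variable. Require the nulls to differ from the other $b-2$ constants. For each CNF clause, forbid the conjunction of equalities with $0$ and $1$ that falsifies it. Every solution has $b\le|v(Y)|\le b+n$, and those with $|v(Y)|=b$ are the satisfying assignments. Apply (a). ∎

Part (b) does not cover a property such as "the number of facts is even". For that we need to control $|v(Y)|$ more precisely.

**Lemma 4.7.** *If $\varphi$ counts and both $\mathrm{Sat}(\varphi)$ and $\mathrm{Sat}(\neg\varphi)$ are in P, then $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* Fix $A\subseteq P$ and $b_0\geq2$ with $f(b_0)\ne f(b_0+1)$. Since $\mathrm{Sat}(\varphi)$ includes the evaluation of $\varphi$, we can compute $f(j)$ in time polynomial in $j$. Take an instance of Multicoloured Clique with its selectors.

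For nonempty $T\subseteq[k]$, a *$T$-block* has a null $y_u$ for each $u\in\bigcup_{i\in T}V_i$ and one more null $y_*$. Let $n_T$ be their number. We require
$$y_u=y_{u'}\leftrightarrow z_u\wedge z_{u'}\qquad(u\ne u').$$
In a *tied* block we also require $y_*=y_u\leftrightarrow z_u$ for all $u$. In a *free* block we require $y_*\ne y_u$ instead. All of these are Horn conditions.

Let $o_T(J)$ be $1$ if $T\cap J\ne\emptyset$, and $0$ otherwise. The nulls of a tied block take $n_T-|T\cap J|$ values. Those of a free block take $n_T-|T\cap J|+o_T(J)$ values.

Put $N=2^kn$. Take $N$ tied and $N$ free blocks for each $T$, and $b_0+1$ further blocks consisting of a single null. Require nulls of different blocks to differ. Every clique can still be selected. The total number of values taken by the blocks is a function $c(J)$, with $b_0<c(J)\le 2^{O(k)}n^2$. Compute $f$ up to $\max_Jc(J)+n$.

*Case 1: $f$ is constant on some interval $[c(J),c(J)+n]$.* Let $b<c(J)$ be largest with $f(b)\ne f(b+1)$. Then $b\ge b_0$ and Lemma 4.6(b) applies. The clique instance is expressed by a CNF with one variable per vertex, so one call to $\mathrm{Sat}(\varphi)$ or $\mathrm{Sat}(\neg\varphi)$ decides it.

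*Case 2: $f$ takes both values on each of these intervals.* Choose $\delta(J)\in\{0,\dots,n\}$ such that
$$f(c(J)+\delta(J))=1\iff J=[k].$$
Möbius inversion gives integers $w_T$ with $|w_T|\le N$ and $\delta(J)=\sum_{T\subseteq[k]\setminus J}w_T$. Thus
$$\delta(J)=\delta(\emptyset)-\sum_{T\ne\emptyset}w_T\,o_T(J).$$
Now use $N+w_T$ tied and $N-w_T$ free $T$-blocks, and add $\delta(\emptyset)$ single-null blocks. The number of values becomes $c(J)+\delta(J)$. By Lemma 4.6(a), one call to $\mathrm{Sat}(\varphi)$ decides the instance.

The total running time is $2^{O(k)}n^{O(1)}$. ∎

Call $P$ a *symmetric extension* of $A$ if $A\subseteq P\subseteq A^2$, with $A$ as the diagonal, and $P$ is closed under exchanging the two coordinates. The two projections will serve as truth values.

**Lemma 4.8.** *Suppose $\varphi$ does not count, and $\varphi(P)\neq\varphi(A)$ for a symmetric extension $P$ of $A$. Then there are $b\in\{0,1\}$ and $\psi\in\{\varphi,\neg\varphi\}$, true in $bP$ and false in $(b+1)P$, such that $\mathrm{Sat}(\psi)$ is NP-hard.*

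*Proof.* The sequence $\varphi(nP)$ changes between $0$ and $1$ and is constant from $2$ on. So we can choose $b\in\{0,1\}$ and $\psi$ true in $bP$ and false in $nP$ for all $n>b$.

Given a CNF, let $D$ consist of $bP$ and one more copy of $P$ for each variable $x$. In this copy each new element $(a,a')$ is replaced by a null $[x,a,a']$. Write $[\neg x,a,a']$ for $[x,a',a]$. Impose the following for all literals $\ell,\ell'$ and all new elements $(a,a'),(c,c')$ of $P$.

1. $[\ell,a,a']$ differs from all constants of $bP$ other than $a,a'$.
2. $[\ell,a,a']=a\to[\ell,c,c']=c$.
3. $[\ell,a,a']=[\ell',a,a']\to[\ell,c,c']=[\ell',c,c']$.
4. $[\ell,a,a']\ne[\ell,a',a]$.
5. If $\{a,a'\}\cap\{c,c'\}=\{e\}$, then $[\ell,a,a']=[\ell',c,c']\to[\ell,a,a']=e$. If the intersection is empty, this premise is forbidden.
6. For each CNF clause $\bigvee_i\ell_i$, the conjunction $\bigwedge_i[\ell_i,a,a']=a$ is forbidden.

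A satisfying assignment gives a solution: send $[x,a,a']$ to $a$ if $x$ is false, and to $a'$ if it is true. Its world is $bP$, which satisfies $\psi$.

Conversely, take any solution. By 1 and 2, applied to $x$ and $\neg x$, there are two cases for the copy of $x$. Either it is mapped into $A$ by one of the projections, or none of its nulls is sent into $\mathrm{adom}(bP)$. In the second case call $x$ *undecided*.

Suppose nulls of undecided variables $x,y$ have the same value. By 5, they have the form $[x,a,a']$ and $[\ell,a,a']$ with $\ell\in\{y,\neg y\}$. By 3 and the symmetry of $P$, the two copies then have the same image. If $x=y$, condition 4 excludes $\ell=\neg x$, so each undecided copy is mapped injectively.

The world is therefore isomorphic to $(b+j)P$, where $j$ is the number of distinct images of undecided copies. If it satisfies $\psi$, then $j=0$. All variables are then decided, and by 6 the resulting assignment satisfies the CNF. ∎

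These two obstructions account for every failure of invariance.

**Lemma 4.9.** *If $\varphi$ does not count and is unchanged by symmetric extensions, then it is invariant.*

*Proof.* All sums are over $A$. Let $P,B$ extend $A$, let $r:P\to A$ be a retraction, and let $i:P\to B$ be an injective homomorphism fixing $A$. Then
$$\varphi(B)=\varphi(B\oplus2P).\tag{1}$$
Indeed, represent a new element $p$ of the first copy by $(i(p),r(p))$, and the same element of the second copy by $(r(p),i(p))$. Since $r(p)$ lies in $A$ and $i(p)$ does not, these are distinct off-diagonal pairs. So $B\oplus2P$ is isomorphic to a symmetric extension of $B$.

Now let retractions $r_1,\dots,r_s:P\to A$ separate the elements of $P$, with $s\ge2$. We prove $\varphi(A)=\varphi(P)$ by induction on $s$, for all $A$ and $P$ at once.

For $s=2$, use $(r_1,r_2)$ to identify $P$ with a subset of $A^2$. Let $P^*$ be its closure under exchanging coordinates. Then
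$$\varphi(A)=\varphi(P^*)=\varphi(P^*\oplus2P)=\varphi(2P)=\varphi(3P)=\varphi(P).$$
The first and third equalities come from symmetric extensions, of $A$ and of $2P$ respectively. The second and fifth are instances of (1). The fourth holds because $\varphi$ does not count.

For $s>2$, let $P'\subseteq A^{s-1}$ be the image of $\pi=(r_1,\dots,r_{s-1})$. By induction $\varphi(A)=\varphi(P')$. The maps $\pi$ and $r_s$ give two retractions $P\oplus P'\to P'$. They separate the elements of $P$, and the second separates these from the new elements of $P'$. Hence $\varphi(P')=\varphi(P\oplus P')$. Similarly, the $s-1$ projections of $P'$ give retractions $P\oplus P'\to P$ that separate all elements. Hence $\varphi(P\oplus P')=\varphi(P)$. ∎

**Proposition 4.10.** *Let $\varphi$ be a property that is not invariant.*

(a) *If $\mathrm{Sat}(\varphi)$ and $\mathrm{Sat}(\neg\varphi)$ are in P, then $\mathrm{FPT}=\mathrm W[1]$.*

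(b) *If $\varphi$ is first-order, there are $A'\sqsubseteq P'$ and $\psi\in\{\varphi,\neg\varphi\}$, true in $A'$ and false in $P'$, such that $\mathrm{Sat}(\psi)$ is NP-hard.*

*Proof.* If $\varphi$ does not count, both parts follow from Lemmas 4.9 and 4.8. The projections of the last copy witness $bP\sqsubseteq(b+1)P$.

If $\varphi$ counts, (a) is Lemma 4.7. For (b), the sequence $\varphi(nP)$ is constant once $n$ exceeds the quantifier rank of $\varphi$, since Duplicator wins the Ehrenfeucht–Fraïssé game by matching copies of $P$. Let its last change be from $b$ to $b+1$, where $b\ge2$. Lemma 4.6(b) gives NP-hardness. Finally $bP\sqsubseteq(b+1)P$, because the last copy can be sent to either of the first two. ∎

### 4.4 Arbitrary generic queries

Invariance alone does not imply membership in $\mathrm{BCCQ}_1$: reachability is invariant. What distinguishes reachability is that many independent deletions can each destroy a path.

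Call $X\subseteq B$ *critical* in $B$ if $\varphi(B\setminus X)\ne\varphi(B)$. The *sensitivity* of $\varphi$ is the supremum, over all $B$, of the number of pairwise disjoint critical sets in $B$. This is the monotone block sensitivity of Knop et al. [2021], with the roles of $0$ and $1$ exchanged.

**Lemma 4.11.** *If $\varphi$ is invariant, has infinite sensitivity, and both $\mathrm{Sat}(\varphi)$ and $\mathrm{Sat}(\neg\varphi)$ are in P, then $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* A valuation cannot delete a fact, so we first show how to make a fact invisible to $\varphi$.

For a nonempty relation $R$ of $B$, call two positions *linked* if they carry equal entries in every $R$-fact. Call a position *fixed* if all $R$-facts have the same entry there. A *skeleton* of $B$ is a subset $B_0$ with the same nonempty relations, linked pairs and fixed positions. There is always a skeleton whose size is bounded in terms of the schema.

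A *dormant copy* of a fact $e\in B$ keeps the entries at fixed positions and has one fresh element for each remaining class of linked positions. It maps onto every fact of the same relation in $B_0$. By Lemma 4.5(b,c), if $B_0\subseteq B'\subseteq B$, then adding any number of dormant copies with disjoint fresh elements gives a separated extension of $B'$. So it does not change $\varphi$.

*Claim.* For every $k$ there are $B$, a skeleton $B_0$, and sets $B_\emptyset,X_1,\dots,X_k\subseteq B$ with $B_0\subseteq B_\emptyset$, such that the databases $B_J=B_\emptyset\cup\bigcup_{i\in J}X_i$ satisfy $\varphi(B_J)\ne\varphi(B_{[k]})$ for all $J\subsetneq[k]$.

Only boundedly many disjoint critical sets can meet a small skeleton, so we have arbitrarily many that avoid one. Apply Ramsey's theorem successively to their subfamilies of sizes $1,\dots,N$. For every $N$ we get a database with $N$ such sets for which the value of $\varphi$ after deleting $j$ of them depends only on $j$. By König's lemma there is a sequence $f:\mathbb N\to\{0,1\}$, with $f(0)\ne f(1)$, all of whose finite prefixes arise in this way.

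Let $t$ be a value that $f$ takes infinitely often, and choose $w_0$ with $f(w_0)\ne t$. Successively choose $w_1,\dots,w_k\ge0$ such that
$$f\Big(\sum_{i=0}^{j}\binom ji w_i\Big)=t\qquad(1\le j\le k).$$
This is possible because $w_j$ has coefficient $1$ in the $j$-th sum.

Take $B$ realizing $f$ with $N=\sum_{T\subseteq[k]}w_{|T|}$ critical sets. Give each set one label $T\subseteq[k]$, using $T$ exactly $w_{|T|}$ times. Let $B_\emptyset$ be $B$ without all these sets, and let $X_i$ be the union of those whose label contains $i$. Then $B_J$ lacks exactly the sets labelled by subsets of $[k]\setminus J$. Their number is the displayed sum for $j=k-|J|$. This proves the claim.

Since $\varphi$ is decidable, the objects in the claim can be computed from $k$ by exhaustive search. Take an instance of Multicoloured Clique with its selectors. Let $D$ consist of $B_\emptyset$ and, for each $i\in[k]$, $u\in V_i$ and $e\in X_i$, a dormant copy of $e$ whose fresh elements are nulls.

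Each null $\bot$ of this copy has a *target*, the corresponding entry of $e$. Require that

- $\bot$ equals its target iff $z_u$ holds;
- $\bot$ differs from the other elements of $\mathrm{adom}(B)$;
- $\bot=\bot'\to z_u$, for every other null $\bot'$ of $D$.

Every clique can be selected by a solution. In any solution, the copies belonging to selected vertices become the original facts, and the remaining nulls of $D$ take distinct values outside $\mathrm{adom}(B)$. Thus $\varphi(v(D))=\varphi(B_J)$. One call to $\mathrm{Sat}(\varphi)$ or $\mathrm{Sat}(\neg\varphi)$ decides the instance. The input of this call has size $h(k)n^{O(1)}$ for a computable $h$. ∎

The next proof uses the $\Delta$-system lemma [Erdős and Rado 1960]: every infinite sequence of sets of bounded size has an infinite subsequence in which all pairwise intersections are the same.

**Lemma 4.12.** *A property of finite sensitivity is a Boolean combination of constant-free $\mathrm{CQ}^{\neq}$ sentences.*

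*Proof.* Let $s$ be the sensitivity. We repeatedly use the following observation.

$(*)$ For databases $C,B_1,\dots,B_r$ there is $Z\subseteq\bigcup_iB_i$ with $|Z|\le rs$ and $\varphi(C\cup(Z\cap B_i))=\varphi(C\cup B_i)$ for all $i$.

To see this, take a minimal $Z$ satisfying the equalities. Each of its facts is a critical singleton in one of the $r$ databases $C\cup(Z\cap B_i)$.

An *alternating chain* of length $\ell$ is a sequence $\emptyset=B_0\subset B_1\subset\dots\subset B_\ell$ along which $\varphi$ changes at every step. Let $\mathrm{alt}(B)$ be the greatest length of such a chain inside $B$. A longest chain ends with the value $\varphi(B)$, since otherwise $B$ could be appended. So the parity of $\mathrm{alt}(B)$ determines $\varphi(B)$.

By $(*)$ with $C=\emptyset$, the condition $\mathrm{alt}(B)\ge\ell$ is witnessed by at most $\ell s$ facts. It is therefore a finite disjunction of $\mathrm{CQ}^{\ne}$ sentences. It remains to prove that $\mathrm{alt}$ is bounded.

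Suppose it is not. Any alternating chain can be replaced by one of the same length whose steps add at most $s$ facts: at step $i$, apply $(*)$ to $B_i$, with $C$ the subset of $B_{i-1}$ built so far. Up to isomorphism there are finitely many such chains of each length. König's lemma gives an infinite alternating chain. Let $\Omega$ be its union. Every finite subset of $\Omega$ has finite supersets in $\Omega$ with both values of $\varphi$.

*Claim.* For each $t\in\{0,1\}$ there is $N_t$ such that, for every finite $C\subseteq\Omega$, some $Y\subseteq\Omega$ with $|Y|\le N_t$ satisfies $\varphi(W\cup Y)=t$ for all $W\subseteq C$.

Consider the finite $B$ with $C\subseteq B\subseteq\Omega$ and $\varphi(B)=t$. Let $r(C)\le s$ be the largest number of disjoint critical sets avoiding $C$ in any such $B$. This number cannot increase when $C$ grows. Choose $C_0$ at which it attains its minimum $r$. It suffices to treat $C\supseteq C_0$, and then $r(C)=r$.

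Take $B$ and critical sets $X_1,\dots,X_r$ witnessing $r(C)$. Apply $(*)$ to $C$ and the databases $B,B\setminus X_1,\dots,B\setminus X_r$. We get $Z\subseteq B$ with $|Z|\le(r+1)s$ such that $\varphi(C\cup Z)=t$ and every $Z\cap X_i$ is critical in $C\cup Z$.

Put $Y=C_0\cup Z$. If $\varphi(W\cup Y)\ne t$ for some $W\subseteq C$, then $(C\cup Z)\setminus(W\cup Y)$ is also critical in $C\cup Z$. It avoids both $Z$ and $C_0$. This gives $r+1$ disjoint critical sets avoiding $C_0$, a contradiction. So the claim holds with $N_t=|C_0|+(r+1)s$.

For $j=1,2,\dots$, use the claim to choose $Y_j^0$ and $Y_j^1$, for the values $0$ and $1$, with $C$ the union of all sets chosen at earlier stages. Then
$$\varphi(Y_i^0\cup Y_j^1)=1,\qquad\varphi(Y_i^1\cup Y_j^0)=0\qquad(i<j).\tag{2}$$
By the $\Delta$-system lemma we may assume that the sets $\mathrm{adom}(Y_j^0\cup Y_j^1)$ intersect pairwise in one set $S$. Their sizes are bounded. So for some $i<j$ the pairs $(Y_i^0,Y_i^1)$ and $(Y_j^0,Y_j^1)$ are isomorphic by a bijection fixing $S$ pointwise.

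This bijection and its inverse together define a permutation that exchanges the two pairs. It sends $Y_i^0\cup Y_j^1$ to $Y_j^0\cup Y_i^1$, contradicting (2). ∎

We can now characterize the tractable queries.

**Theorem 4.13 (Characterization).** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. For every generic query $Q$ the following are equivalent.*

1. *$Q\in\mathrm{BCCQ}_1$.*
2. *Certain and possible answers to $Q$ have Datalog rewritings under every set of EGDs, over every extension of the schema.*
3. *$\mathrm{Certain}_\Sigma(Q)$ and $\mathrm{Possible}_\Sigma(Q)$ are in P for every such set $\Sigma$.*
4. *$\mathrm{Certain}_\kappa(Q)$ and $\mathrm{Possible}_\kappa(Q)$ are in P.*

*Proof.* Theorem 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Suppose 4 holds and 1 fails, and let $\varphi=Q^\flat$. By Lemma 4.2, both $\mathrm{Sat}(\varphi)$ and $\mathrm{Sat}(\neg\varphi)$ are in P. By Proposition 4.10(a), $\varphi$ is invariant. By Lemmas 4.11 and 4.12, it is a Boolean combination of constant-free $\mathrm{CQ}^{\ne}$ sentences. Let $r\ge1$ bound the number of inequalities in each.

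We finish with the classical product argument of McKinsey [1943]. For such a sentence $\alpha$, let $\alpha'$ be the conjunction of the sentences obtained by keeping just one of its inequalities. If it has none, let $\alpha'=\alpha$. Then
$$A^r\models\alpha\iff A\models\alpha'.$$
From left to right, project to a coordinate where the chosen inequality holds. From right to left, use one coordinate for each match, repeating a match if coordinates remain.

Since $\varphi(A)=\varphi(A^r)$, replacing every $\alpha$ by $\alpha'$ gives a $\mathrm{BCCQ}_1$ definition of $\varphi$. This contradicts Lemma 4.2. ∎

### 4.5 A dichotomy for FO queries

For first-order properties, invariance alone implies membership in $\mathrm{BCCQ}_1$. This will remove the need for parameterized complexity.

The strategy is that of Rossman [2008]: attach small structures to two databases until they agree on all sentences of a given quantifier rank. Here the extensions must also be separated. The difficulty is that an element uniquely determined by other elements cannot be duplicated.

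In this subsection formulas have no constants. Write $(A,\bar a)\equiv_M(B,\bar b)$ if the two tuples satisfy the same $\mathrm{CQ}_1$ formulas with at most $M$ quantified variables. For a given $M$ and tuple length there are finitely many such formulas up to equivalence.

The game $G(j,p,M)$ on two databases has $j$ rounds. In each round Spoiler chooses a tuple of at most $p$ elements in either database. Duplicator answers with a tuple of the same length in the other. She wins if the accumulated tuples are $\equiv_M$-equivalent. A winning strategy maintains this equivalence after every round.

A *$K$-piece* over $A$ is a set $C$ of facts on at most $K$ elements such that $A\sqsubseteq A\cup C$. Its elements in $\mathrm{adom}(A)$ are its *anchors*. Conditions (i)–(iii) of Lemma 4.5(b) are expressed by $\mathrm{CQ}_1$ formulas about the anchors with at most $2K$ quantified variables; condition (iii) uses two copies of $C$. Hence if $(A,\bar a)\equiv_{2K}(B,\bar b)$, a piece anchored within $\bar a$ *transfers* to a piece over $B$ anchored at the corresponding entries of $\bar b$.

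Up to renaming new elements, there are finitely many $K$-pieces over $A$. Let $E_K(A)$ consist of $A$ and $K$ copies of each, with disjoint new elements. By Lemma 4.5(c), $A\sqsubseteq E_K(A)$. This extension gains Duplicator one round.

**Lemma 4.14.** *For all $j,p,M$ there are $K,p',M'$ such that, if Duplicator wins $G(j,p',M')$ on $A,B$, then she wins $G(j+1,p,M)$ on $E_K(A),E_K(B)$.*

*Proof.* Choose $K>\max(jp,M)$ so large that the following holds. For every database $P$ and tuple $\bar e$ of at most $(j+1)p$ of its elements, some $C\subseteq P$ on at most $K$ elements contains $\bar e$ and satisfies $(C,\bar e)\equiv_M(P,\bar e)$. Such a $K$ exists, since it suffices to keep one fact for each entry of $\bar e$ and one match of each true formula. Put $p'=pK$ and $M'=2K^2+4K$.

*The first $j$ rounds.* Duplicator runs an auxiliary play $\bar a,\bar b$ of $G(j,p',M')$ on $A,B$. When Spoiler moves, she enters into this play his elements from $A$ or $B$, together with the anchors of the copies containing his other elements. These copies become *touched*. She pairs each newly touched copy with an untouched copy of the transferred piece on the other side, which becomes touched too. Enough copies exist because $K>jp$. She answers with the corresponding elements.

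After $j$ rounds, let $U$ and $U'$ be the unions of the touched copies on the two sides. Their anchors lie in $\bar a$ and $\bar b$, and $(A,\bar a)\equiv_{M'}(B,\bar b)$. The map $\bar a\mapsto\bar b$ extends to a bijection $\iota$ that carries $U$ onto $U'$. The tuples played so far are $\bar x$ and $\iota(\bar x)$.

*The last round.* By symmetry, suppose Spoiler chooses $\bar y$ in $E_K(A)$. Take $C\subseteq E_K(A)$ on at most $K$ elements, containing $\bar x\bar y$, with
$$(C,\bar x\bar y)\equiv_M(E_K(A),\bar x\bar y).$$
Let $A^\circ$ consist of $A$ and the untouched copies, and let $C^\circ=C\cap A^\circ$. Then $A\sqsubseteq A^\circ$ and $C\subseteq U\cup C^\circ$. Elements common to $U$ and $C^\circ$ lie in $\bar a$.

Say that a tuple $\bar e$ *determines* $c$ if $c$ is the only answer in $A$ to some CQ $\gamma(\bar e,u)$ with at most $K$ quantified variables, where $u$ occurs in a relational atom. Start with $\bar a$. As long as the current tuple determines an element of $\mathrm{adom}(C^\circ)\cap\mathrm{adom}(A)$ that it does not contain, append that element. After at most $K$ steps we obtain $\bar a^+=\bar a\bar c$ such that
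$$\text{no element of }C^\circ\text{ outside }\bar a^+\text{ is determined by }\bar a^+.\tag{3}$$

Let $\gamma(\bar a,\bar u)$ be the conjunction of the CQs used. It has at most $K^2$ quantified variables, and its only solution in $A$ is $\bar c$. The existence of a solution is expressed by a $\mathrm{CQ}_1$, and so is the existence of two solutions differing in a given coordinate. These formulas have at most $2K^2+2K$ quantified variables. Hence $\gamma(\bar b,\bar u)$ has a unique solution $\bar d$ in $B$. Put $\bar b^+=\bar b\bar d$.

A formula $\alpha$ holds at $\bar a^+$ iff $\exists\bar u\,(\gamma\wedge\alpha)$ holds at $\bar a$, and likewise in $B$. Since $K^2+3K\le M'$, we get
$$(A,\bar a^+)\equiv_{2K}(B,\bar b^+).\tag{4}$$

Replace the elements of $C^\circ$ outside $\bar a^+$ by fresh ones. We claim that the result is a piece over $A$. The retractions $A^\circ\to A$ give conditions (i) and (ii). For (iii), suppose an element $c$ outside $\bar a^+$ has the same image $c'$ under all homomorphisms $C^\circ\to A$ fixing $\bar a^+$. The facts of $C^\circ$, read as a CQ, show that $\bar a^+$ determines $c'$. All retractions $A^\circ\to A$ identify $c$ and $c'$, so $c=c'$. This contradicts (3).

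By (4) this piece transfers to $B$. Choose an untouched copy $C'$ of it in $E_K(B)$. Extend $\iota$ by $\bar a^+\mapsto\bar b^+$ and $C^\circ\to C'$. We obtain a bijection from
$$X=\bar a^+\cup\mathrm{adom}(U\cup C^\circ)\quad\text{onto}\quad X'=\bar b^+\cup\mathrm{adom}(U'\cup C')$$
that carries $U\cup C^\circ$ onto $U'\cup C'$. Duplicator answers with $\iota(\bar y)$.

*The answer wins.* Let $\alpha$ be a $\mathrm{CQ}_1$ with at most $M$ quantified variables. If it holds at $\bar x\bar y$ in $E_K(A)$, it holds there in $C$. Since $\iota$ is injective, it then holds at $\iota(\bar x\bar y)$ in $E_K(B)$.

Conversely, take a match of $\alpha$ at $\iota(\bar x\bar y)$ in $E_K(B)$. Let $W$ be the set of facts it uses outside $U'\cup C'$. These facts lie in $B$ and the remaining copies, which together form a separated extension of $B$. The elements of $W$ in $X'$ all belong to $\bar b^+$, and $W$ has at most $M$ other elements.

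By Lemma 4.5(a) and (4), there is a homomorphism $h:W\to A$ compatible with $\bar b^+\mapsto\bar a^+$. For every such $h$, the map $\iota^{-1}\cup h$ gives a match of the relational atoms and equalities of $\alpha$ at $\bar x\bar y$. It remains to choose $h$ so that the inequality, if there is one, is preserved. Let $e\ne e'$ be the elements it compares.

- If both are in $X'$, any $h$ works.
- If both are in $\mathrm{adom}(W)\cup\bar b^+$, include the inequality when applying Lemma 4.5(a) and (4).
- Otherwise we may assume $e\in X'\setminus\bar b^+$ and $e'\in\mathrm{adom}(W)\setminus\bar b^+$. Suppose every $h$ sends $e'$ to $\iota^{-1}(e)$. Then $\iota^{-1}(e)$ lies in $A$ and is determined by $\bar a^+$. It is outside $\bar a^+$ and is not a new element of $U$, so it belongs to $C^\circ$. This contradicts (3).

Thus $\alpha$ holds at $\bar x\bar y$ in $E_K(A)$. ∎

**Proposition 4.15.** *A first-order property is invariant iff it is equivalent, over finite databases, to a Boolean combination of constant-free $\mathrm{CQ}_1$ sentences.*

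*Proof.* One direction is Lemma 4.5(a). For the other, we show by induction on $j$ that for all $p,M$ there is $M_0$ with the following property: whenever $A\equiv_{M_0}B$, Duplicator wins $G(j,p,M)$ on some separated extensions $A',B'$ of $A,B$. For $j=0$ take $M_0=M$. The step follows from Lemma 4.14, the induction hypothesis for $p',M'$, and the transitivity of $\sqsubseteq$.

Let $j$ be the quantifier rank of an invariant $\varphi$, and take $p=1$ and $M=0$. Duplicator then wins the usual $j$-round Ehrenfeucht–Fraïssé game on $A',B'$. So $A\equiv_{M_0}B$ implies
$$\varphi(A)=\varphi(A')=\varphi(B')=\varphi(B).$$
Thus $\varphi$ is a union of $\equiv_{M_0}$-classes. There are finitely many, and each is defined by a Boolean combination of $\mathrm{CQ}_1$ sentences. ∎

**Theorem 4.16 (FO dichotomy).** *Let $Q$ be an FO query. If $Q\in\mathrm{BCCQ}_1$, its certain, possible and best answers have Datalog rewritings under every set of EGDs. Otherwise $\mathrm{Possible}_\kappa(Q)$ is NP-complete or $\mathrm{Certain}_\kappa(Q)$ is coNP-complete.*

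*Proof.* The first statement is Theorem 3.1. If $Q\notin\mathrm{BCCQ}_1$, then $Q^\flat$ is not invariant, by Lemma 4.2 and Proposition 4.15. Proposition 4.10(b) and Lemma 4.2 give hardness. For membership in NP and coNP, guess a valuation, up to renaming fresh constants, and evaluate $\kappa$ and $Q$. ∎

For some familiar fragments this classifies certain answers on their own.

**Corollary 4.17.** *If an FO query $Q\notin\mathrm{BCCQ}_1$ is existential or monotone, then $\mathrm{Certain}_\kappa(Q)$ is coNP-complete.*

*Proof.* Suppose $A'\sqsubseteq P'$ and $Q^\flat$ holds in $A'$. By Lemma 4.5(a), $P'$ is well formed and has the same marked elements. Because there is a retraction, every fact of $P'$ over $\mathrm{adom}(A')$ belongs to $A'$. Both existential and monotone queries keep their answers under such extensions, so $Q^\flat$ holds in $P'$. Hence $\psi=\neg Q^\flat$ in Proposition 4.10(b), and Lemma 4.2 applies. ∎

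Figure 1 collects the results.

| Query | Constraints | Data complexity |
|---|---|---|
| in $\mathrm{BCCQ}_1$ | any EGDs | certain, possible and best answers in P |
| generic, outside $\mathrm{BCCQ}_1$ | $\kappa$ | certain and possible answers not both in P, unless $\mathrm{FPT}=\mathrm W[1]$ |
| FO, outside $\mathrm{BCCQ}_1$ | $\kappa$ | possible answers NP-complete or certain answers coNP-complete |
| existential or monotone FO, outside $\mathrm{BCCQ}_1$ | $\kappa$ | certain answers coNP-complete |

*Figure 1. Tractable and intractable queries.*

## 5 Best Answers and Maximality of $\mathrm{BCCQ}_1$

Comparing supports can test both certainty and possibility. Best answers therefore lead to the same class, even for languages without negation.

**Theorem 5.1.** *Let $\mathcal L$ be a class of generic queries that contains all conjunctive queries and is closed under join and union. Assume $\mathrm{FPT}\ne\mathrm W[1]$; if $\mathcal L\subseteq\mathrm{FO}$, it is enough to assume $\mathrm P\ne\mathrm{NP}$. Then $\mathrm{Best}_\Sigma(Q)$ is in P for all $Q\in\mathcal L$ and all sets $\Sigma$ of EGDs iff $\mathcal L\subseteq\mathrm{BCCQ}_1$.*

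*Proof.* One direction is Theorem 3.1. For the other, let $Q\in\mathcal L$. With fresh relation names $R,R'$, the query
$$Q^+(\bar x,y)=\big(Q(\bar x)\wedge R(\bar x,y)\big)\vee R'(\bar x,y)$$
belongs to $\mathcal L$. We work under $\kappa$. Given $(D,\bar a)$, take distinct fresh constants $c,c'$.

First add $R(\bar a,c)$ and $R'(\bar a,c')$ to $D$. The tuple $(\bar a,c)$ has the same support as $\bar a$ has for $Q$, while $(\bar a,c')$ is certain. So $(\bar a,c)$ is best iff $\bar a$ is certain for $Q$.

Next add instead $R(\bar a,c)$ and $F(c',c',c')$. This does not affect whether $\bar a$ is possible, since by genericity a witnessing valuation can avoid $c'$. Now $(\bar a,c')$ has empty support, and every support is contained in that of $(\bar a,c)$. So $(\bar a,c')$ is best iff $\bar a$ is not possible for $Q$.

Thus both $\mathrm{Certain}_\kappa(Q)$ and $\mathrm{Possible}_\kappa(Q)$ are in P. Apply Theorem 4.13 or Theorem 4.16. ∎

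Since $\kappa$ is itself in $\mathrm{BCCQ}_1$, there is also a maximality statement that involves only certain answers and no constraints.

**Corollary 5.2.** *Let $\mathcal L\supseteq\mathrm{BCCQ}_1$ be a class of generic queries closed under union and difference, and make the complexity assumption of Theorem 5.1. If $\mathrm{Certain}_\emptyset(Q)$ is in P for all $Q\in\mathcal L$, then $\mathcal L=\mathrm{BCCQ}_1$.*

*Proof.* Let $Q\in\mathcal L$ be $m$-ary. Over $\sigma\cup\{F\}$, let $\mathit{All}$ return all $m$-tuples over $\mathrm{adom}(D)\cup\mathrm{adom}(Q)$. Let $\mathit{Bad}$ return the same tuples if $\kappa$ fails, and none otherwise. Both are in $\mathrm{BCCQ}_1$.

A tuple is certain for $Q$ under $\kappa$ iff it is certain for $Q\cup\mathit{Bad}$ without constraints. It is not possible for $Q$ under $\kappa$ iff it is certain for $(\mathit{All}-Q)\cup\mathit{Bad}$ without constraints. Apply Theorem 4.13 or Theorem 4.16. ∎

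## 6 Future Work

Theorem 4.13 treats certain and possible answers together. For certain answers alone, the tractable queries include all Datalog queries, and Corollary 4.17 covers only existential and monotone FO queries. A description of the full class remains open.

We also do not know whether $\mathrm{FPT}\ne\mathrm W[1]$ can be weakened to $\mathrm P\ne\mathrm{NP}$ beyond FO. A test case is the query that asks whether a unary relation has even size. Our proof gives it a parameterized lower bound, but not NP-hardness.

Finally, the reductions rely on repeated nulls and on the closed-world semantics. It would be interesting to find the corresponding classes for non-repeating nulls and for open worlds.
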